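# On the Loss of Exact Random Bit Extraction for Piecewise Stationary Sources: A Quarter-Logarithm Law for Curved Rational Memoryless Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Universal lossless coding of $n$ letters from a source with $q$ stationary segments of mean length $m$ costs $\frac12\log m$ bits per unknown parameter and $\log m$ bits per unknown transition. We study the dual problem. A deterministic extractor must turn the letters into exactly fair bits, in the sense that each output bit is unbiased given the earlier ones. Its loss is the input entropy minus the expected output length. For the full memoryless family the loss per parameter is known to equal the coding cost. We show that this agreement is not a general law.

For every nondegenerate analytic $k$-parameter family of positive memoryless distributions, the loss for most sources is at least $(1-\varepsilon)\frac{kq}{4}\log(m/\log n)$ once $m/\log n$ is large. Suppose also that the letter probabilities are rational functions with rational coefficients, and that almost everywhere the family has nonzero statistical curvature in every direction. Then, once $m$ is large, some extractor is exactly fair for all sources with at most $q$ segments and loses at most $(1+\varepsilon)\frac{kq}{4}\log m$ for most of them. The bounds meet when $m$ outgrows every power of $\log n$, and in particular for stationary sources. Each parameter then costs $\frac14\log m$, and the transitions add nothing to first order. The extractor depends on $n$ and $q$ and is not claimed to be efficient.

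**Index Terms:** Piecewise stationary source, random number generation, universal coding, model cost, statistical curvature, ancillary statistic.

## 1. Introduction

The entropy of a source is both the number of bits needed to describe its output and the number of random bits that can be obtained from it. If the source is known only to lie in some class, descriptions become longer and fewer random bits can be obtained. This paper compares the two penalties for piecewise stationary sources (PSS's), whose parameters change abruptly at unknown times.

The coding penalty is well understood. Rissanen [13] showed that each parameter of a smooth stationary family costs $\frac12\log n$ bits for most sources. Merhav [10] added a cost of $\log n$ for each of a fixed number of transitions. Shamir and Costello [15] allowed any number $q=o(n)$ of segments, with $k$ parameters each. They showed that the total redundancy for most sources is asymptotically

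$$\Big(\frac{kq}{2}+q-1\Big)\log m,\qquad m=n/q. \tag{1.1}$$

The shape of the parametric family plays no part in (1.1). Only its dimension matters.

The extraction problem begins with von Neumann [16]. Elias [3] and Peres [11] obtained exactly fair bits at the entropy rate from an unknown memoryless source, and Markov sources were treated in [1], [3] and [18]. Seroussi and Weinberger [14] determined the optimal expected output length for finite memory sources up to an additive constant. It falls short of the entropy by $\frac12\log n$ per parameter, as in coding. More recently, Garivier [6] connected the Peres construction with universal coding and considered piecewise exchangeable and general stationary inputs. The sharp results concern full families, in which all letter or transition probabilities are free. It is natural to ask whether the agreement with coding extends to the general parametric families of (1.1).

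It does not. We call an extractor *fair* if every output bit is unbiased given the bits before it. For nondegenerate analytic families of positive memoryless distributions, and for large $m/\log n$, we prove that every fair extractor satisfies

$$\mathrm{Loss}\ \ge\ (1-\varepsilon)\,\frac{kq}{4}\,\log\frac{m}{\log n} \tag{1.2}$$

for most sources. Suppose in addition that the family is given by rational functions with rational coefficients, and that at almost every point it is curved in every direction in the sense of Efron [2]. Then, for large $m$, we construct a fair extractor with

$$\mathrm{Loss}\ \le\ (1+\varepsilon)\,\frac{kq}{4}\,\log m \tag{1.3}$$

for most sources. Fairness holds for all sources in the class. Only the bounds on the loss have an exceptional set. We know of no earlier result in which an unknown continuous parameter costs less than $\frac12\log n$ in exact extraction.

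The effect is already visible in a stationary example. A coin of unknown bias has optimal loss $\frac12\log n+O(1)$. If each toss is erased independently with probability $1/2$, the coding redundancy remains $\frac12\log n$ to first order, but the optimal loss drops to $(\frac14+o(1))\log n$.

Our definition of fairness is exactly what makes the concatenated outputs of independent input blocks an i.i.d. unbiased sequence. The papers [14] and [18] also require the output to be uniform given its length. The lower bound holds under either definition, while the upper bound is proved only under ours. For the full memoryless family the two definitions give the same loss up to a constant (Section 3).

The factor $\frac14$ has the following origin. Exact fairness is an analytic identity in the parameter $\theta$, so it persists at complex points $\theta+\mathrm iu$. There it says that the output is blind to the Fourier component of the score at frequency $u$. In a curved family, this complex shift also moves the moduli of the letter probabilities off the family, by order $|u|^2$. Such a displacement goes unnoticed in $n$ letters only if $n|u|^4\lesssim1$. Hence only frequencies up to $n^{-1/4}$ constrain the extractor on typical data. The score has spread $n^{1/2}$ and must be given up at resolution $n^{1/4}$, which costs $\frac14\log n$ bits.

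For (1.3) we first build labels that are nearly uniform and then correct them exactly. Several ingredients have precedents. Wijsman [17] and Linnik [9] used the polynomial equations of a family to construct unbiased estimators of zero. Extreme points of small support are used in the study of perfect privacy [12]. Erdős and Sárközy [5] used sunflowers to find disjoint sets with equal sums. The reuse of auxiliary random bits is in the spirit of [8].

Section 2 fixes notation, and Section 3 collects general facts about fair extractors. Section 4 states the regularity conditions and proves (1.2). Section 5 proves (1.3).

## 2. Notation and Definitions

Let $\Sigma$ be an alphabet of $r$ letters, and let $\Theta\subset\mathbb R^k$, $k\ge1$, be a compact box with nonempty interior. For $\theta\in\Theta$, let $p_\theta$ be a distribution on $\Sigma$. The *type* $\tau$ of a string is its vector of letter counts. We write $\log$ for the binary logarithm.

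A PSS $\psi$ with $c$ transitions and $q=c+1$ segments consists of parameters $\theta_1,\dots,\theta_q\in\Theta$ and times $0=t_0<t_1<\dots<t_q=n$. Its letters are independent, and those at times $t_{i-1}+1,\dots,t_i$ have law $p_{\theta_i}$. We put $\ell_i=t_i-t_{i-1}$ and $m=n/q$. A transition $t_i$ is *inside* an interval if the interval contains both $t_i$ and $t_i+1$.

The class of these sources is $\Lambda_c$. Neighboring parameters may coincide, so $\Lambda_c$ includes the sources with fewer changes. As in [15], "most sources" refers to the uniform prior $\mu_c$. Under it the $\theta_i$ are independent and uniform on $\Theta$, and the transitions form an independent uniform $c$-subset of $\{1,\dots,n-1\}$.

An *extractor* is a map $f:\Sigma^n\to\{0,1\}^*$. Write $s\preceq s'$ if $s$ is a prefix of $s'$. The extractor is *fair* for a class if

$$P_\psi\{s0\preceq f(X^n)\}=P_\psi\{s1\preceq f(X^n)\} \tag{2.1}$$

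for every binary string $s$ and every source $\psi$ in the class.

By *coins* we mean independent unbiased bits. Condition (2.1) holds if and only if $f(X^n)$ followed by independent coins is itself a sequence of coins. Indeed, the bit after a prefix $s$ of the extended sequence is either a bit of $f(X^n)$, governed by (2.1), or a coin. The *loss* of $f$ is

$$\mathrm{Loss}(f,\psi)=H_\psi(X^n)-E_\psi|f(X^n)|. \tag{2.2}$$

It is not normalized by $n$.

## 3. Loss, Equivocation and Equiprobable Sets

The first lemma is used for the lower bound, and the other three for the construction.

**Lemma 3.1.** *Let $f$ be fair, and let $Y$ be $f(X^n)$ completed with coins to a fixed length $N\ge\max|f|$. Under every source in the class, $Y$ is uniform and $\mathrm{Loss}(f,\psi)=H_\psi(X^n\mid Y)$.*

*Proof.* Uniformity was noted above. Since $H(Y)=N$ and $H(Y\mid X^n)=N-E|f(X^n)|$, we have $E|f(X^n)|=I(X^n;Y)$. ∎

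**Lemma 3.2.** *Let $V_1,\dots,V_h$ be functions of $X^n$ that together determine $X^n$. Call $i$ uniform if, under every source in the class, $V_i$ given $V^{i-1}$ is uniform on a set that depends only on $V^{i-1}$. Then some fair extractor satisfies, for all $\psi$ in the class,*

$$\mathrm{Loss}(f,\psi)\le 3h+\sum_{i\ \text{not uniform}}H_\psi(V_i\mid V^{i-1}).$$

*Proof.* We encode each uniform variable as in [3]. Split a set of size $M$ into parts whose sizes are distinct powers of two, and output the binary index of the element within its part. The result is uniform given its length. A part of size $2^{\lfloor\log M\rfloor-i}$ has probability at most $2^{-i}$, so the expected length is at least $\log M-3$.

Concatenate these strings in order. By backward induction, the strings from stage $i$ onward, followed by coins, form a sequence of coins given $V^{i-1}$. So the extractor is fair, and the chain rule gives the bound. ∎

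Consider the full memoryless family. Distinct monomials are linearly independent, so the $Y$ of Lemma 3.1 must be independent of the type. The loss is therefore at least $H(\tau)$, which is $\frac{r-1}2\log n+O(1)$ for a positive distribution. Lemma 3.2 with $V_1=\tau$ and $V_2=X^n$ is Elias's extractor, and it attains this value.

Now let $S$ be a finite set in which each element has a *mass*, a real function of the source. The mass of a subset is the sum of the masses of its elements. A *layout* of $S$ partitions $S$ into *groups*, and each group into *cells*, so that the cells of one group have equal mass under every source considered. Its *cost* is

$$\log(\text{number of groups})+\log(\text{largest cell size}).$$

If an element is drawn with probability proportional to its mass, its cell is uniform given its group. Under any distribution, $H(\text{group})+H(\text{element}\mid\text{cell})$ is at most the cost.

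**Lemma 3.3.** *Suppose every mass is a combination of $D$ fixed functions of the source, with integer coefficients of absolute value at most $a\ge1$. Then $S$ has a layout of cost*

$$O\big(1+\log D+\log\log 2a+\log\log 2|S|\big)$$

*in which the number of cells of each group is a power of two.*

*Proof.* Choose $K=O(D\log 2Da)$ with $(2Ka+1)^D\le2^K$. Let $S'\subseteq S$ have at least $4K^2$ elements. Its $K$-subsets have at most $2^K$ different coefficient sums, so at least $(|S'|/2K)^K$ of them have the same mass.

The sunflower lemma [4] states that among more than $K!(M-1)^K$ sets of size $K$ there are $M$ whose pairwise intersections all coincide. Apply it with a power of two $M$ satisfying $|S'|/4K^2<M\le|S'|/2K^2$. Deleting the common intersection leaves $M$ disjoint nonempty sets of equal mass. Make them the cells of a group.

Repeat on the remaining elements. When fewer than $4K^2$ remain, make each one a group by itself. Every group removes at least a fraction $1/4K^2$ of what remains, so there are at most $4K^2\ln|S|+1$ groups. ∎

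Under a PSS, the probability of a string of length $n'$ is determined by the types of its at most $q$ pieces. There are $\binom{n'+rq-1}{rq-1}$ lists of such types, and a list determines the cut points. So Lemma 3.3 applies with $a=1$. Every set of strings of length $n'$ has a layout, valid for all sources with at most $c$ transitions, of cost

$$O\big(q\log(2+n'/q)\big), \tag{3.1}$$

where the constant depends only on $r$.

The last lemma replaces small signed corrections by small nonnegative ones. Call a function *$T$-dyadic* if its values are multiples of $2^{-T}$. Call two functions *equivalent* if they have the same expectation under every source in the class.

**Lemma 3.4.** *Suppose the sample space has a layout of cost $\log\Gamma_0$, and let $0<\eta\le1$. Let $e_1,\dots,e_M$ be $T$-dyadic functions with $\sum_i|e_i|\le\beta$ everywhere. After at most $\eta M$ indices are discarded, there are $T$-dyadic functions $R_i\ge0$ such that the differences $R_i-e_i$ are all equivalent and $\sum_iR_i\le4\Gamma_0\beta/\eta$ everywhere.*

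*Proof.* Measure all values, including $\beta$, in units of $2^{-T}$. We may assume $\beta\ge1$, since otherwise every $e_i$ vanishes. Let $K$ be the largest cell size, so there are $\Gamma_0/K$ groups. Let $C(x)$ be the cell of $x$, and let $M_g$ be the number of cells in group $g$. Put

$$n_{i,g}=\sum_{x\in g}e_i^-(x),\qquad n_g=\Big\lfloor\frac{\Gamma_0\beta M_g}{\eta M}\Big\rfloor,$$

where $e_i^-$ is the negative part of $e_i$. Discard $i$ if $n_{i,g}>n_g$ for some $g$. Since $\sum_in_{i,g}\le\beta KM_g$, each group causes at most $\eta MK/\Gamma_0$ discards.

For a retained $i$, start from the nonnegative function $e_i+\sum_xe_i^-(x)1_{C(x)}$. For each $g$, add the indicators of $n_g-n_{i,g}$ further cells of $g$. These cells are taken in cyclic order, continuing from one $i$ to the next. Call the result $R_i$.

Then $R_i-e_i$ is a sum of exactly $n_g$ cell indicators from each group $g$, so these differences are equivalent. At any point,

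$$\sum_iR_i\le\beta+K\beta+\Gamma_0\beta/\eta+1\le4\Gamma_0\beta/\eta.\qquad∎$$

## 4. The Lower Bound

We first state the conditions on the family. The lower bound needs only Condition A.

### 4.1. The Regularity Conditions

**Condition A.** The functions $p_\theta(a)$ are positive and real analytic on a neighborhood of $\Theta$, and the Jacobian of $\theta\mapsto p_\theta$ has rank $k$ at some point of $\Theta$. By analyticity it then has rank $k$ almost everywhere.

**Condition B.** Each $p_\theta(a)$ is a rational function of $\theta$ with rational coefficients.

The family is *curved at $\theta$* if, for every nonzero $u\in\mathbb R^k$, the vector $\partial_u^2\ln p_\theta\in\mathbb R^r$ lies outside the span of the constant vector $\mathbf 1$ and the scores $\partial_1\ln p_\theta,\dots,\partial_k\ln p_\theta$.

**Condition C.** The family is curved at almost every $\theta\in\Theta$.

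For $k=1$, analyticity shows that Condition C fails only if $\ln p_\theta$ moves along a line modulo constants. That is, it fails only for exponential families.

For an example with any $k$, let an unknown memoryless source on $k+1$ letters be observed through a known channel with rational transition probabilities. Then $p_\theta(a)=\theta\cdot w_a$, where $\theta$ is the input distribution and $w_a\in\mathbb Q^{k+1}$. Failure of curvature in a direction $u$ means that

$$(u\cdot w_a)^2+(\theta\cdot w_a)(v\cdot w_a)=0$$

for some $v$ and all $a$. The quadratic form on the left is nonzero, because $u$ is not a multiple of $\theta$. So all three conditions hold on any box of positive input distributions, provided no nonzero quadratic form vanishes at all the $w_a$. This covers generic channels with at least $(k+1)(k+2)/2$ outputs, and the erased coin of Section 1.

Some arithmetic hypothesis is needed for the upper bound. Each equation (2.1) is a homogeneous polynomial equation with integer coefficients. If no nonzero polynomial of this kind vanishes on the family, then an extractor that is fair for its stationary sources is fair for all memoryless sources.

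Under Conditions A and B such polynomials are plentiful. The rational polynomials vanishing on the cone $\{tp_\theta\}$ form a homogeneous prime ideal of dimension $k+1$. Let $\mathcal F$ be a finite set of homogeneous generators with integer coefficients. By the Jacobian criterion, their gradients at $p_\theta$ span a space of dimension $r-1-k$ for almost every $\theta$.

We call $\theta$ *regular* if this holds, the Jacobian of the family has rank $k$ at $\theta$, and the family is curved at $\theta$. Under Conditions A–C the regular points form a relatively open subset of $\Theta$ of full measure.

### 4.2. The Bound for a Given Source

**Theorem 4.1.** *Let Condition A hold, and let $\Theta_0\subseteq\Theta$ be a compact set on which the Jacobian has rank $k$. There is a constant $C$ with the following property. Let $n\ge2$ and $\psi\in\Lambda_c$, and let $I$ be any set of segments of $\psi$ whose parameters lie in $\Theta_0$. Every extractor that is fair for all sources with the same transition times as $\psi$ satisfies*

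$$\mathrm{Loss}(f,\psi)\ge\frac k4\sum_{i\in I}\log\frac{\ell_i}{\log n}-Cq .$$

*Proof.* We construct a blurred version of the score. It is defined by a signed kernel, which is exactly independent of the output and is a true probability density on typical data. Constants depend only on the family and $\Theta_0$.

*The kernel of one segment.* Consider a segment of length $\ell$ with parameter $\theta\in\Theta_0$. Write $p=p_\theta$ and $\xi=\tau-\ell p$. The functions

$$g_a(\zeta)=\ln\big(p_{\theta+\zeta}(a)/p(a)\big)$$

are holomorphic and uniformly bounded in a fixed complex neighborhood of $0$.

Let $\kappa(u)=\prod_{j=1}^k(1-|u_j|)_+^2$. Its inverse Fourier transform is the probability density

$$\mathcal K(s)=\prod_j\frac{2(s_j-\sin s_j)}{\pi s_j^3}\asymp\prod_j\frac1{1+s_j^2}.$$

In particular, $\mathcal K(s-s')\le C(1+|s'|)^{2k}\mathcal K(s)$. Put $\sigma=(A\ell\log n)^{1/4}$, where $A$ is a large constant. For the content $x$ of the segment and $s\in\mathbb R^k$, define

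$$Q(s\mid x)=\frac1{(2\pi)^k}\int\kappa(u)\exp\Big(\sum_a\xi_a\,g_a(\mathrm iu/\sigma)\Big)e^{-\mathrm iu\cdot s}\,du. \tag{4.1}$$

This is real, because replacing $u$ by $-u$ conjugates the integrand.

The sum in the exponent equals $\mathrm iu\cdot s_0+R(u)$, where $s_0=\sigma^{-1}\sum_a\xi_a\nabla g_a(0)$ is real. The remainder $R$ is holomorphic and bounded by $C|\xi|/\sigma^2$ for complex $u$ with $\max_j|u_j|\le3$. Let $\chi$ be a smooth function equal to $1$ on $[-1,1]^k$ and supported in $[-2,2]^k$. By Cauchy's estimates, the inverse Fourier transform $\varphi$ of $\chi(e^R-1)$ satisfies

$$|\varphi(s)|\le C\big(e^{C|\xi|/\sigma^2}-1\big)(1+|s|)^{-3k-1}.$$

Since $Q(s\mid x)=(\mathcal K+\mathcal K*\varphi)(s-s_0)$, it follows that

$$\big|Q(s\mid x)-\mathcal K(s-s_0)\big|\le C\big(e^{C|\xi|/\sigma^2}-1\big)\mathcal K(s-s_0). \tag{4.2}$$

Fourier inversion at $u=0$ gives $\int Q(s\mid x)\,ds=1$.

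Call $x$ *typical* if $|\xi|\le c_0\sigma^2$, where the constant $c_0>0$ makes the factor in (4.2) at most $1/2$. For typical $x$, the kernel $Q(\cdot\mid x)$ is a probability density with differential entropy at most $C$.

By Hoeffding's inequality [7], $x$ is atypical with probability at most $Cn^{-A/C}$. Also $Ee^{2C|\xi|/\sigma^2}$ is bounded, because $\sigma^2\ge\sqrt\ell$. For large $A$, the Cauchy–Schwarz inequality and (4.2) give

$$E\Big[1\{X\text{ atypical}\}\int|Q(s\mid X)|\,ds\Big]\le n^{-4}. \tag{4.3}$$

Next, observe that

$$p_\theta(x)\exp\Big(\sum_a\xi_ag_a(\zeta)\Big)=p_{\theta+\zeta}(x)\exp\Big(-\ell\sum_ap(a)g_a(\zeta)\Big). \tag{4.4}$$

Here $\sum_ap(a)g_a(\zeta)=-\frac12\zeta^{\mathsf T}J_\theta\zeta+O(|\zeta|^3)$, where the Fisher information $J_\theta$ is uniformly positive definite on $\Theta_0$. At $\zeta=\mathrm iu/\sigma$ with $u\in[-1,1]^k$, the last factor in (4.4) has modulus at most $\exp(-\ell|u|^2/C\sigma^2)$. Summing over $x$ and integrating over $u$ gives

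$$|EQ(s\mid X)|\le C(\sigma/\sqrt\ell)^k. \tag{4.5}$$

*The product kernel.* From now on, $x$ is the whole string and $Q(s\mid x)$ is the product of the kernels of the segments in $I$. Let $\pi(s)=E_\psi Q(s\mid X^n)$. By (4.5), $|\pi|\le\pi_*$, where

$$\pi_*=\prod_{i\in I}C(\sigma_i/\sqrt{\ell_i})^k.$$

Let $Y$ be as in Lemma 3.1. Its law does not change when $\theta_1,\dots,\theta_q$ vary. This is an analytic identity in the parameters, so it also holds at nearby complex values. By (4.1) and (4.4),

$$\sum_xP_\psi(x,y)\,Q(s\mid x)=P(y)\,\pi(s)\qquad\text{for all }y,s. \tag{4.6}$$

Let $\mathcal T$ be the event that all segments in $I$ are typical. By (4.3) and independence,

$$\eta:=E_\psi\Big[1_{\mathcal T^c}\int|Q(s\mid X^n)|\,ds\Big]\le qn^{-4}(1+n^{-4})^q\le3n^{-3}.$$

Also $P_\psi(\mathcal T^c)\le\eta$.

*The equivocation.* Consider the nonnegative measure $\nu(x,y,s)=1_{\mathcal T}(x)P_\psi(x,y)Q(s\mid x)$. By (4.6), its marginal $\nu(y,s)$ is within $\eta$ of $P(y)\pi(s)$ in $L^1$. Hence the set where $\nu(y,s)>2P(y)\pi_*$ has $\nu$-measure at most $2\eta$.

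Outside this set, the inequality $\nu(x,y,s)\le\nu(y,s)$ gives

$$\log\frac1{P_\psi(x\mid y)}\ge Z:=\log\frac{Q(s\mid x)}{2\pi_*}.$$

The left side is always nonnegative, and $Z\le Cn$ on $\mathcal T$. Therefore

$$H_\psi(X^n\mid Y)\ge\int Z\,d\nu-2\eta Cn.$$

For each $x\in\mathcal T$, the bound on the differential entropies gives

$$\int Z\,Q(s\mid x)\,ds\ge\sum_{i\in I}k\log\frac{\sqrt{\ell_i}}{\sigma_i}-Cq=\frac k4\sum_{i\in I}\log\frac{\ell_i}{A\log n}-Cq.$$

The right side is at most $Cn$, so multiplying it by $P_\psi(\mathcal T)\ge1-\eta$ lowers it by $O(1)$ at most. Lemma 3.1 completes the proof. ∎

### 4.3. The Bound for Most Piecewise Stationary Sources

**Theorem 4.2.** *Let Condition A hold and let $0<\varepsilon<1$. If $m/\log n$ is sufficiently large, every extractor that is fair for $\Lambda_c$ satisfies (1.2) outside a set of sources of $\mu_c$-measure at most $\varepsilon$.*

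*Proof.* Fix a small $\delta>0$. Choose $\Theta_0$ as in Theorem 4.1, missing at most a fraction $\delta^2$ of $\Theta$. The segment lengths are exchangeable under $\mu_c$, so

$$\mu_c\{\ell_i\le\delta^2m\}\le\frac{\delta^2mc}{n-1}\le\delta^2.$$

By Markov's inequality, outside a set of measure $2\delta$, at least $(1-\delta)q$ segments have both $\ell_i>\delta^2m$ and $\theta_i\in\Theta_0$. Apply Theorem 4.1 to these segments. ∎

## 5. Tightness and Achievability

**Theorem 5.1.** *Let Conditions A–C hold and let $\varepsilon>0$. There is an $m_0$ such that, whenever $n/q\ge m_0$, some extractor is fair for $\Lambda_c$ and satisfies (1.3) outside a set of sources of $\mu_c$-measure at most $\varepsilon$. For $q=1$ and large $n$, it can be chosen to satisfy (1.3) at every point of any prescribed compact set of regular parameters.*

Elias's extractor gives up the whole type. Section 5.1 shows how to recover all but about $\frac k4\log\ell$ bits of the entropy of the type of a segment of length $\ell$. Section 5.2 deals with the unknown transitions.

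Throughout, $\Theta_0$ is a compact set of regular points and $\delta>0$ is small. Implied constants may depend on the family, on $\Theta_0$ and on $\delta$. The exception is an $O(\cdot)$ that displays $\delta$ as a factor, where the constant depends only on $r$.

### 5.1. Uniform Labels from a Type

**Proposition 5.2.** *Let Conditions A and B hold and let $\varepsilon>0$. For all large $\ell$, there are at most $\ell^r$ nonnegative functions $W_y$ on the types of length $\ell$ such that:*

1. *They are $O(\log\ell)$-dyadic, and $\sum_yW_y\le1-1/(2\ell)$.*
2. *$E_\theta W_y(\tau)$ has the same value for all $y$ and all $\theta\in\Theta$.*
3. *Let $Y=y$ with probability $W_y(\tau)$ given $\tau$, and let $Y=*$ otherwise. Then $H_\theta(\tau\mid Y)\le(\frac k4+\varepsilon)\log\ell$ for all $\theta\in\Theta_0$.*

We first prepare two lemmas. Let $F(z)=\sum_\alpha F_\alpha z^\alpha$ belong to $\mathcal F$, and let $\nu$ be a type of length $\ell-\deg F$. Define a function on types of length $\ell$ by

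$$z_{F,\nu}(\nu+\alpha)=F_\alpha\,(\nu+\alpha)!/\nu!,$$

with value zero elsewhere. Its values are integers bounded by a fixed power of $\ell$, and

$$E_\theta z_{F,\nu}(\tau)=\ell!\,p_\theta^{\nu}\,F(p_\theta)/\nu!=0\qquad\text{for all }\theta\in\Theta. \tag{5.1}$$

Let $\mathcal Z$ be the real span of these functions.

Identify a type with its first $r-1$ coordinates. Put $N=\lceil\sqrt\ell\rceil$. A *frequency* is a vector $\omega\in\frac{2\pi}N\mathbb Z^{r-1}\cap(-\pi,\pi]^{r-1}$, extended by $\omega_r=0$. It is *resonant* at $\theta$ if

$$|F(p_\theta e^{-\mathrm i\omega})|\le\ell^{\delta-1/2}\qquad\text{for all }F\in\mathcal F,$$

where the product $p_\theta e^{-\mathrm i\omega}$ is taken coordinatewise. The next lemma is the only place where curvature is used.

**Lemma 5.3.** *There is an $\omega_0>0$ such that, uniformly in $\theta\in\Theta_0$, the number of resonant frequencies with $|\omega|\le\omega_0$ is $O(\ell^{k/4+r\delta})$.*

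*Proof.* Let $\Phi(\eta)=(F(p_\theta e^\eta))_{F\in\mathcal F}$, and let $\Phi'$ and $\Phi''$ be its derivatives at $0$. For real $t$, $u$ and small $x$,

$$\Phi\big(xt\mathbf 1+\ln p_{\theta+xu}-\ln p_\theta\big)=0. \tag{5.2}$$

So the kernel of $\Phi'$ contains $\mathbf 1$ and the scores. By regularity it has dimension $k+1$, and therefore equals their span.

Let $\omega=t\mathbf 1+\partial_u\ln p_\theta$ be a nonzero vector of this kernel with $\omega_r=0$. Then $u\ne0$. Differentiating (5.2) twice and using curvature gives

$$\Phi''(\omega,\omega)=-\Phi'(\partial_u^2\ln p_\theta)\ne0.$$

By compactness and scaling, there is a $c_1>0$ such that

$$|\Phi'\omega|+|\Phi''(\omega,\omega)|\ge c_1|\omega|^2$$

for all $\theta\in\Theta_0$ and all real $\omega$ with $\omega_r=0$ and $|\omega|\le1$.

Now $\Phi(-\mathrm i\omega)=-\mathrm i\Phi'\omega-\frac12\Phi''(\omega,\omega)+O(|\omega|^3)$, where the first term is imaginary and the second is real. Put $\gamma=\ell^{\delta-1/2}$. For small $\omega_0$, a resonant $\omega$ with $|\omega|\le\omega_0$ thus has $|\omega|^2=O(\gamma)$ and $|\Phi'\omega|=O(\gamma)$.

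Such an $\omega$ lies within $O(\sqrt\gamma)$ of the origin and within $O(\gamma)$ of a $k$-dimensional subspace. Since $N\gamma\ge1$, this region contains $O\big((N\sqrt\gamma)^k(N\gamma)^{r-1-k}\big)$ frequencies. ∎

Fix a smooth, compactly supported $\varphi\ge0$ on $\mathbb R^{r-1}$ whose integer translates sum to $1$. For $v\in\mathbb Z^{r-1}$, put $\varphi_v(\tau)=\varphi(\tau/\sqrt\ell-v)$. Call $v$ *active* if $|\sqrt\ell\,v-\ell p_\theta|\le\ell^{(1+\delta)/2}$ for some $\theta\in\Theta_0$, and fix one such $\theta=\theta_v$.

**Lemma 5.4.** *Fix an integer $J$. Let $L$ be a real function on types that is orthogonal to $\mathcal Z$. If $v$ is active and $\omega$ is not resonant at $\theta_v$, then*

$$\Big|\sum_\tau L(\tau)\varphi_v(\tau)e^{\mathrm i\omega\cdot\tau}\Big|=O(\ell^{-\delta J/2})\,\|L\|_1.$$

*Proof.* We use repeated summation by parts. Let $p=p_{\theta_v}$, $P(\tau)=\ell!\,p^\tau/\tau!$ and $h=L/P$. Choose $F\in\mathcal F$ with $|F(pe^{-\mathrm i\omega})|>\ell^{\delta-1/2}$, and fix an exponent $\alpha_0$ of $F$. Orthogonality to $\mathcal Z$ gives

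$$\sum_\alpha F_\alpha p^\alpha\,h(\tau+\alpha-\alpha_0)=0\qquad\text{for all types }\tau\ge\alpha_0. \tag{5.3}$$

For a function $g$ supported away from the boundary of the simplex of types, put

$$\langle g\rangle=\sum_\tau h(\tau)e^{\mathrm i\omega\cdot\tau}g(\tau),\qquad Dg(\tau)=\sum_\alpha F_\alpha p^\alpha e^{-\mathrm i\omega\cdot\alpha}\big[g(\tau)-g(\tau-\alpha+\alpha_0)\big].$$

Multiplying (5.3) by $e^{\mathrm i\omega\cdot\tau}g(\tau)$ and summing gives $F(pe^{-\mathrm i\omega})\langle g\rangle=\langle Dg\rangle$. The sum in the lemma is $\langle P\varphi_v\rangle$. Iterating, its modulus is at most

$$\ell^{J(1/2-\delta)}\,\big|\langle D^J(P\varphi_v)\rangle\big|. \tag{5.4}$$

Extend $P$ to real arguments with the gamma function. Near the support of $\varphi_v$ we have $|\tau-\ell p|=O(\ell^{(1+\delta)/2})$. There, the first derivatives of $\ln P$ along the simplex are $O(\ell^{(\delta-1)/2})$, and those of order $j\ge2$ are $O(\ell^{1-j})=O(\ell^{-j/2})$. Derivatives of $\varphi_v$ of order $j$ are $O(\ell^{-j/2})$.

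The operator $D^J$ is a bounded combination of differences of order $J$ with bounded steps. Hence

$$|D^J(P\varphi_v)(\tau)|=O(\ell^{J(\delta-1)/2})\,P(\tau).$$

Substitute this in (5.4) and use $\sum_\tau|h(\tau)|P(\tau)=\|L\|_1$. ∎

*Proof of Proposition 5.2.* The labels $y$ range over $(\mathbb Z/N\mathbb Z)^{r-1}$, which has $M_0=N^{r-1}$ elements. We first define an approximately uniform label. Given $\tau$, choose $v$ with probability $\varphi_v(\tau)$, draw a noise vector $Z$ from a law depending only on $v$, and set

$$Y^0=\tau+Z\pmod N.$$

Let $V_y(\tau)$ be the probability that $Y^0=y$ given $\tau$.

For inactive $v$, the noise is uniform. For active $v$, it is the sum of two independent vectors:

- The first has characteristic function zero at every nonzero frequency with $|\omega|\le\omega_0$ that is resonant at $\theta_v$. The uniform law satisfies these linear constraints. By Carathéodory's theorem and Lemma 5.3, so does some law with $O(\ell^{k/4+r\delta})$ atoms, and we use that law.
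- The second is a sum of $J$ independent vectors uniform on $\{1,\dots,\lceil\ell^\delta\rceil\}^{r-1}$. It takes $O(\ell^{r\delta})$ values, and its characteristic function is $O(\ell^{-\delta J})$ at frequencies with $|\omega|>\omega_0$.

Let $\theta\in\Theta_0$. The vector $v-\sqrt\ell\,p_\theta$ has bounded second moment, so $H(v)=O(1)$. The probability that $v$ is inactive is $\exp(-\Omega(\ell^\delta))$. Given $v$, $Z$ and $Y^0$, only $O(1)$ types are possible. Therefore

$$H_\theta(\tau\mid Y^0)\le\big(\tfrac k4+2r\delta\big)\log\ell+O(1). \tag{5.5}$$

Now let $L$ be orthogonal to $\mathcal Z$. Fourier inversion on the label group gives

$$\sum_\tau L(\tau)\Big(V_y(\tau)-\frac1{M_0}\Big)=\frac1{M_0}\sum_{\omega\ne0}e^{-\mathrm i\omega\cdot y}\sum_vE\big[e^{\mathrm i\omega\cdot Z}\mid v\big]\sum_\tau L(\tau)\varphi_v(\tau)e^{\mathrm i\omega\cdot\tau}.$$

By the choice of the noise and Lemma 5.4, each pair $(\omega,v)$ contributes $O(\ell^{-\delta J/2})\|L\|_1$. Only polynomially many pairs occur. For a large constant $J$, the total is at most $b\|L\|_1$ in modulus, where $b=1/(\ell^2M_0)$.

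By the duality of $\ell^1$ and $\ell^\infty$, there is therefore a $z_y\in\mathcal Z$ with $|V_y-1/M_0-z_y|\le b$ everywhere.

Write $(1-1/\ell)z_y$ as a combination of the $z_{F,\nu}$, and round the coefficients to multiples of $2^{-T_0}$. For a suitable $T_0=O(\log\ell)$, this changes the function by at most $b$. Call the result $\tilde z_y$. Let $a$ be a multiple of $2^{-T_0}$ within $b$ of $(1-1/\ell)/M_0+3b$, and define $W_y=a+\tilde z_y$. Then

$$0\le W_y-(1-1/\ell)V_y\le6b.$$

This gives property 1 for $\ell\ge12$, and (5.1) gives property 2.

Finally, $Y$ can be generated so that it equals $Y^0$ on an independent event of probability $1-1/\ell$. So $H(\tau\mid Y)\le H(\tau\mid Y^0)+O(1)$, and property 3 follows from (5.5) for small $\delta$. ∎

### 5.2. Unknown Transitions

We now prove Theorem 5.1. We locate the transitions from the data and apply Proposition 5.2 between them. The resulting labels are uniform only for sources that nearly agree with the estimated locations. An algebraic identity then shows that a small correction makes them uniform for all sources. All estimates are for $m\to\infty$, uniformly in $q$.

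**Step 1: Obtaining coins.** Put $B=2\lceil m^\delta\rceil$ and $T=\lceil qm^{2\delta}\rceil$. Set aside a prefix of length $n_0$, where $n_0$ is within $B$ of $qm^{3\delta}$ and $B$ divides $n-n_0$. Let $X$ be the rest of the input.

By (3.1), the prefixes have a layout of cost $O(\delta q\log m)$. Given the group, the cell index is a uniform bit string independent of $X$. Its last $T$ bits will serve as coins.

Each prefix has probability $2^{-\Omega(n_0)}$, and only $2^{T+O(q\log m)}$ prefixes lie in groups with fewer than $2^T$ cells. So the index is too short with probability $2^{-\Omega(n_0)}$. In that event we extract nothing from $X$, at an expected loss of $o(q)$.

It now suffices to construct labels $(G,A,G',A')$, with a $T$-dyadic conditional law given $X$, that have two properties:

- Under every source, $A$ is uniform given $G$, and $A'$ is uniform given $(G,A,G')$, in the sense of Lemma 3.2.
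- For most sources,

$$H(G)+H(G'\mid G,A)+H(X\mid G,A,G',A')\le\big(\tfrac k4+O(\delta)\big)q\log m. \tag{5.6}$$

Indeed, such labels can be computed from $X$ and the coins. Apply Lemma 3.2 to the following list: the group of the prefix, the unused index bits, $G$, $A$, $G'$, $A'$, $X$, the coins, and the prefix. The unused bits, $A$ and $A'$ are uniform. So are the coins, on the set of values that lead from $X$ to the given labels. The resulting deterministic extractor is fair. Its loss exceeds the left side of (5.6) by at most $O(\delta q\log m)$.

**Step 2: Locating the transitions.** Cut $X$ into blocks of length $B$. A block is *marked* if the relative frequencies of some letter in its two halves differ by more than $B^{-1/3}$. By Hoeffding's inequality for sampling without replacement [7], a uniformly random permutation of any given block is marked with probability at most

$$\varrho=2r\exp(-B^{1/3}/4).$$

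This is smaller than any fixed power of $1/m$. In particular, a block with no transition inside is marked with probability at most $\varrho$.

Call a transition *clear* if it is the only transition inside some block, and the expected half frequencies of some letter in that block differ by at least $2B^{-1/3}$. Its block is then marked with probability at least $1-\varrho$. Call $\psi$ *good* if at most $\delta q$ transitions are not clear and at most $\delta q$ parameters lie outside $\Theta_0$. We prove (5.6) for good sources.

Let $\mathcal A$ be the set of marked blocks and let $w=|\mathcal A|$. The maximal runs of unmarked blocks are the *gaps*. Write $u$ for the content of the marked blocks and $z$ for the content of the gaps.

If $w>2q$, all four labels take a dummy value $\bot$. By Markov's inequality this has probability at most $m\varrho$, so it adds $o(q)$ to the left side of (5.6). For $w\le2q$, put

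$$d=(w-c)^++\lfloor\delta q\rfloor,\qquad j=c-w+d=(c-w)^++\lfloor\delta q\rfloor.$$

A source *agrees with $\mathcal A$* if at most $d$ blocks of $\mathcal A$ have no transition inside. Such a source has at most $j$ transitions inside gaps. Since $d+1>\delta q$, the true source fails to agree with probability at most $m\varrho/\delta$.

**Step 3: Provisional labels.** Give each gap $T_0=O(\log m)$ auxiliary coins. Consider a gap of length $\ell\le m^2$, and take the functions $W_y$ from Proposition 5.2 with $\varepsilon=\delta$.

In each type class $\mathcal C_\tau$, the fraction of strings that contain a marked block is at most $\ell\varrho\le1/(2\ell)$. Consider the pairs consisting of a string in $\mathcal C_\tau$ with no marked block and a value of the gap's coins. By property 1, we can choose among them disjoint sets of the integer sizes $2^{T_0}|\mathcal C_\tau|W_y(\tau)$. The gap receives the label $y$ on the corresponding set, and the label $*$ otherwise. Gaps longer than $m^2$ always receive $*$.

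Let $Y_i$ and $\tau_i$ be the label and type of gap $i$. If a gap has no transition inside, then by property 2 the probability that it has no marked block and has label $y$ is the same for all $y\ne*$.

We use three layouts.

1. For each $\mathcal A$ and each set of starred gaps, take a layout of the possible tuples $(Y_i)$. The mass of a tuple is the probability that the gaps have no marked blocks and produce that tuple.
2. For each $\mathcal A$, take a layout of the possible strings $u$.
3. For each $\mathcal A$, $(Y_i)$ and $(\tau_i)$, take a layout of the compatible values of $z$ and the auxiliary coins, with their probabilities as masses.

The second layout is valid for all sources. By (3.1), its cost is $O(\delta q\log m)$.

The first and third are required to be valid only for sources with at most $j$ transitions inside gaps. For $j=0$ all elements have equal mass, and a single group of singletons has cost zero.

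For $j\ge1$, define a *pattern* to be a set of at most $j$ cut points inside gaps, together with the types of the at most $2j$ pieces of the gaps that are cut. The number of patterns is at most

$$\binom{n+2jr}{2jr}\sum_{i\le j}\binom ni .$$

In both layouts, an uncut gap contributes to the mass a factor that is the same for all elements. So each mass is a combination of one function of the source per pattern. The coefficients count strings and coin values, and are at most $r^n2^T$. Lemma 3.3 gives layouts of cost $O(j\log(en/j))$, with a constant depending only on $r$.

The provisional labels are:

- $G$: the set $\mathcal A$, the set of starred gaps, and the group in layout 1.
- $A$: the cell in layout 1.
- $G'$: the tuples $(Y_i)$ and $(\tau_i)$, and the groups in layouts 2 and 3.
- $A'$: the pair of cells in layouts 2 and 3.

The triple $(G,A,G')$ takes at most $\Gamma=m^{O(q)}$ values.

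**Step 4: Their entropies.** For the provisional labels, the left side of (5.6) is at most

$$H(\mathcal A)+O(q)+E[\text{costs of the three layouts}]+H\big((\tau_i)\mid(Y_i),\mathcal A\big).$$

Blocks are marked independently, so $H(\mathcal A)\le c+nh(\varrho)=O(q)$, where $h$ is the binary entropy.

Let $\psi$ be good. Then $Ej\le3\delta q$, and by concavity the expected costs are $O(\delta q\log m)$.

Call a gap *bad* if it is longer than $m^2$, has a transition inside, or lies in a segment with parameter outside $\Theta_0$. There are at most $q/m$ gaps of the first kind. A gap of the second kind contains an unclear or undetected transition. Gaps of the third kind number at most $\delta q$ plus the number of marked blocks with no transition inside. So the expected number of bad gaps is at most $3\delta q$.

The types of any $b$ gaps have entropy at most $rb\log(1+n/b)$. By concavity, the bad gaps contribute $O(\delta q\log m)$.

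For any other gap, the law of $(\tau_i,Y_i)$ given $\mathcal A$ is the law in property 3, conditioned on an event of probability at least $1-1/(2\ell)$. Hence its conditional entropy is at most $(1+1/\ell)(\frac k4+\delta)\log\ell$. There are at most $w+1$ gaps, their lengths sum to at most $n$, and $E(w+1)\le q(1+m\varrho)$. Concavity now gives (5.6) for the provisional labels.

**Step 5: A signed correction.** A *first-level family* consists of the values of $A$ for a fixed $G\ne\bot$. A *second-level family* consists of the values of $A'$ for a fixed $(G,A,G')$ with $G\neq\bot$. For a member $i$ of a family, let $F_i(x)$ be the probability, given $X=x$, of obtaining that family and that member.

Let $1_{\mathcal A}(u)$ indicate that all blocks of $\mathcal A$ are marked. In each family, $F_i$ is equivalent to a product $U(u)Z_i(z)$ of nonnegative functions such that:

- $\sum_iU(u)Z_i(z)\le1_{\mathcal A}(u)$;
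- $E_\psi Z_i$ does not depend on $i$ if $\psi$ agrees with $\mathcal A$.

At the first level, $F_i$ is itself such a product, with $U=1_{\mathcal A}$. At the second level, $F_i$ is the indicator of a cell of layout 2 times a function of $z$. We take $U$ to be the average of the cell indicators in its group. This preserves all expectations, because $u$ and $z$ are independent and layout 2 is valid for all sources.

Fix a set of $2^{\lfloor\log B!\rfloor}$ permutations of a block. For $I\subseteq\mathcal A$, let $S_IU$ be the average of $U$ when the blocks in $I$ are permuted independently by members of this set. Then $S_I1_{\mathcal A}\le(2\varrho)^{|I|}$.

Let $\Pi(x)=\prod_{v=1}^d(1-x/v)$. This polynomial has degree $d$, equals $1$ at $0$, and vanishes at $1,\dots,d$. At an integer $x>d$ it equals $\pm\binom{x-1}d$. Define

$$e_i=\sum_{\emptyset\ne I\subseteq\mathcal A}(-1)^{|I|}\,\Pi(|I|)\,(S_IU)\,Z_i .$$

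For every source $\psi$,

$$E_\psi(F_i+e_i)=\Big[\sum_{I\subseteq\mathcal A}(-1)^{|I|}\,\Pi(|I|)\,E_\psi S_IU\Big]\,E_\psi Z_i. \tag{5.7}$$

If $\psi$ agrees with $\mathcal A$, the last factor does not depend on $i$.

Otherwise, more than $d$ blocks of $\mathcal A$ have no transition inside. Permuting such a block does not change its law, so $E_\psi S_IU$ does not depend on which of these blocks belong to $I$. Summing over their membership takes a difference of order greater than $d$ of a polynomial of degree $d$. The bracket in (5.7) is therefore zero.

Thus the functions $F_i+e_i$ within a family are all equivalent. Only sets with $|I|>d$ contribute to $e_i$, so

$$\sum_i|e_i|\le4^w(2\varrho)^{d+1}\le16^q(2\varrho)^{\delta q}. \tag{5.8}$$

For every constant $C$, this is less than $m^{-Cq}$ when $m$ is large.

**Step 6: The final labels.** By (3.1), the space of values of $X$ has a layout of cost $O(q\log m)$. Apply Lemma 3.4 to each family with $\eta=1/n$. For the retained members it gives functions $R_i\ge0$ such that the functions $F_i+R_i$ of a family are equivalent.

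Let $\gamma$ be the largest power of two not exceeding $1/n$, and let $\lambda$ be the largest power of two not exceeding $\gamma/2\Gamma$. Both $n$ and $\Gamma$ are $m^{O(q)}$. By (5.8), the sum of all $R_i$ over all families is at most $\lambda$ for large $m$.

We specify the conditional law of the final labels given $X$. For each retained first-level member $(g,a)$, with functions $F$ and $R$, do the following:

- Give each retained second-level member $i$ below it the probability $(1-\gamma)(F_i+R_i)$. These probabilities sum to at most $(1-\gamma)F+\lambda$.
- Give $(g,a,\bot,\bot)$ the nonnegative probability that brings the total for $(g,a)$ to $(1-\gamma)(F+R)+\lambda$.

All these probabilities sum to at most $1-\gamma+\lambda+\Gamma\lambda\le1$. The remainder goes to $(\bot,\bot,\bot,\bot)$. Under every source, the retained members of each family are now equiprobable. This is the uniformity required in Step 1.

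The law is $T$-dyadic. The auxiliary coins and the numbers $\gamma$ and $\lambda$ need $O(q\log m)$ binary places. The average defining $U$ is over a power-of-two number of cells and needs at most $2qB\log r$ places. The averages $S_I$ need at most $2qB\log B$. The total is less than $T$ for large $m$.

It remains to check (5.6). If the source agrees with $\mathcal A$, the provisional members of each family are equiprobable. So discarded members have total probability at most $2/n+m\varrho/\delta$. Each retained label keeps at least a fraction $1-\gamma$ of its provisional probability. We can therefore couple the two sets of labels so that they differ with probability at most $3/n+2m\varrho/\delta$.

Each variable whose entropy appears in (5.6) takes $2^{O(n)}$ values. Conditioning on whether the labels differ shows that the left side of (5.6) increases by at most

$$3+O(n)\big(3/n+2m\varrho/\delta\big)=O(q).$$

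So the final labels satisfy (5.6) for every good source.

**Step 7: Most sources are good.** Choose $\Theta_0$ to miss at most a fraction $\delta^2$ of $\Theta$. By Markov's inequality, more than $\delta q$ parameters fall outside it with $\mu_c$-probability at most $\delta$.

A transition is clear if all of the following hold:

- It lies after the prefix.
- It is at least $B^{5/6}$ from both ends of its block.
- No other transition lies within distance $B$ of it.
- Some letter probability jumps there by at least $B^{-1/6}$.

For a uniformly chosen transition, the first three conditions fail with probabilities $O(m^{3\delta-1})$, $O(B^{-1/6})$ and $O(B/m)$. The last fails with probability $o(1)$, since two independent parameters almost surely give different distributions.

The expected number of unclear transitions is thus $o(q)$, and $\psi$ is good with $\mu_c$-probability at least $1-\delta-o(1)$. Choosing $\delta$ small in terms of $\varepsilon$ proves (1.3). For $q=1$, every parameter in $\Theta_0$ is good, which proves the last assertion of Theorem 5.1. ∎

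## 6. Summary and Conclusions

Under Conditions A–C, and when $m$ outgrows every power of $\log n$, the optimal loss of fair extraction for most piecewise stationary sources is asymptotic to $\frac{kq}{4}\log m$. The corresponding coding redundancy is $(\frac{kq}{2}+q-1)\log m$. For stationary sources, Theorems 4.1 and 5.1 give the constant $k/4$ uniformly on compact sets of regular parameters. The cost of universality in extraction therefore depends on the geometry of the family as well as on its dimension.

Several cases remain open. The bounds differ in their leading constant when $m$ is a fixed power of $\log n$. We have not determined the constant for families that are curved in only some directions, for curved families with memory, or under the additional requirement that the output be uniform given its length. Finally, the layouts come from a counting argument, and we do not know whether the same loss can be attained efficiently when the transitions are unknown.
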